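# Communication Limits of Disconnection-aware Attack Isolation with Internally Stable Linear Residual Generators

Claude

*Autonomous unpublished manuscript*

**Abstract**—Under separation-based reconfiguration, a distributed residual generator reacts to the disconnection of a subsystem only by dropping the corresponding local unit. The known isolation method for this architecture needs enough local sensors to cancel the influence of all neighbors. This study asks how much communication is needed without those sensors, for internally stable linear time-invariant generators of arbitrary order. We construct a radial distribution network with $N$ first-order inverters and unstable zeros in which one line must carry at least $N/4$ scalar signals in one direction. In this network $N$ signals per direction suffice, and one suffices if redesign is allowed. If only $m\le N/6$ inverters on the substation side are to be isolated, the least number is exactly $m$. These bounds persist when isolation is relaxed to diagonal dominance. We also treat all large radial networks with comparable couplings and equal time constants, under a reference attack with weak sensor masking. For exact isolation, no fixed number of signals suffices on a line with sufficiently many inverters on each side.

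## I. Introduction

An attack on a networked control system can be contained by disconnecting the affected subsystem. The monitor must identify that subsystem correctly, and it must keep doing so in the network that remains. Sasahara, Ishizaki, Imura, and Sandberg [1] proposed *separation-based reconfiguration* for this purpose. The local residual generator of the disconnected subsystem is dropped, and all other units stay unchanged.

The isolation result of [1, Theorem 2] requires a local rank condition, under which each subsystem can reject its inflowing interaction as an unknown input. The condition fails for a subsystem with a single sensor that is affected both by its own attack and by its neighbors. Its necessity is established in [1] only for the particular generator proposed there. One may therefore hope that better local units remove the condition while keeping the light communication of [1], which copies the physical interaction signals.

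This paper shows that, in the presence of unstable zeros, this hope can fail for internally stable linear units of every order. The number of signals on a single link may have to grow linearly with the network size.

### Contribution

First, we derive a rank constraint that every linear time-invariant generator obeys at every cut. It implies that a zero shared by many configurations, in a suitable pattern, becomes an eigenvalue of every isolating generator with too few signals (Theorem 1). Second, we extend the obstruction to unstable zeros that only nearly coincide (Theorem 2). Third, we exhibit a distribution network whose communication requirement is determined within a factor of four for all $N$ inverters, and exactly for up to $N/6$ designated inverters (Theorem 3). Fourth, we show that the requirement is unbounded for all radial networks with comparable couplings and equal time constants under a weakly masked attack (Theorem 4). This last result gives no growth rate.

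### Related Work

The closest work is [1] and its preliminary version [2], which treats detection only. Pasqualetti, Dörfler, and Bullo [3] describe the limitations of treating neighbors as unknown inputs and give a cooperative identification method for a fixed topology. That diagonal decoupling spreads unstable zeros over the decoupled channels is classical; see [4] and its references. To our knowledge, no lower bound on the number of signals needed for isolation under disconnection has been published.

Theorem 1 is a statement about fixed modes in the spirit of Wang and Davison [5]. For a single plant, Park and Sahai [6] relate fixed modes to cut capacities, with the required capacity governed by the multiplicity of the mode. In our example the responsible zero is simple, and each configuration alone needs one signal. The cost comes from serving all configurations with the same units. Wong and Baillieul [7] study communication complexity in control for a different model, based on protocols and control energy.

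The determinant expansion in Lemma 1 is the exterior-algebra argument of Lovász [8]. Related subspace methods were brought to complexity theory by Pudlák and Rödl [9]. Value distribution theory has been used before in simultaneous stabilization [10]. Theorem 2 combines a theorem of Cartan [11], [12] from that theory with Gallai's theorem [13].

### Organization and Notation

Section II formulates the problem. Section III proves the general lower bounds. Section IV applies them to distribution networks and gives a matching design. Section V concludes. Appendix A treats approximate isolation, and Appendix B states the two external theorems.

The field of real rational functions is $\mathcal R$, the all-ones vector is $\mathbf 1$, and the principal submatrix of $X$ indexed by $\mathcal I$ is $X_{\mathcal I}$. For an open disc $\Omega$, the concentric closed disc of half the radius is $\frac12\Omega$.

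## II. Problem Formulation: Attack Isolation with Limited Communication

### A. Networked System and Residual Generator

Consider a linear time-invariant network of $N$ subsystems, each with a scalar attack $a_i$ and a scalar measurement $y_i$. The network may also contain relay nodes, such as buses, which have no attack or measurement and are never disconnected. Let $\mathcal I\subset\{1,\dots,N\}$ be the set of remaining subsystems, and let $\mathfrak I$ be the family of possible such sets.

Initial states and known references are set to zero, which only strengthens the lower bounds. Thus
$$y_{\mathcal I}=T_{\mathcal I}\,a_{\mathcal I}.$$
We keep both standing assumptions of [1].

**Assumption 1.** For every $\mathcal I\in\mathfrak I$, the network is well-posed and internally stable, and $T_{\mathcal I}$ is invertible over $\mathcal R$.

A *generator* places a finite-dimensional linear time-invariant unit at every node. A unit reads its local measurement and incoming signals, and it produces its residual $\epsilon_i$ and outgoing signals. Link dynamics are counted as part of the units. When a subsystem is disconnected, its unit is removed and the signals it sent become zero. The resulting map is
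$$\epsilon_{\mathcal I}=R_{\mathcal I}\,y_{\mathcal I}.$$
The units may have any order, may form feedback loops, and may be designed with full knowledge of the network.

A *cut* divides the nodes into two areas, whose sets of subsystems are denoted by $\mathcal A$ and $\mathcal B$.

**Definition 1 (Width).** A generator has *width $k$* on a cut if at most $k$ scalar signals cross the cut in each direction.

Communication inside an area is unrestricted.

### B. Disconnection-aware Isolation Problem

**Problem 1.** Given a designated set $\mathcal D\subset\{1,\dots,N\}$, find a generator such that, for every $\mathcal I\in\mathfrak I$:

- **(P1)** the remaining generator is well-posed and its state matrix is Hurwitz;
- **(P2)** for each $i\in\mathcal D\cap\mathcal I$, we have $\epsilon_i=f_{i,\mathcal I}\,a_i$ with $0\ne f_{i,\mathcal I}\in\mathcal R$.

Condition (P2) is equivalent to $\epsilon_i\neq0\Leftrightarrow a_i\ne0$. For $\mathcal D=\{1,\dots,N\}$ this is Problem 2 of [1], with stability understood as internal stability. The literal condition in [1], that the transfer matrix $R_{\mathcal I}$ be stable, also admits generators with hidden diverging states. We exclude those, and the lower bounds depend on this exclusion.

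## III. Lower Bounds for Disconnection-aware Residual Generators

Throughout this section, fix a cut and put
$$r:=\binom{2k}{k}.$$
We let the two areas be disconnected independently. Given subsets $\mathcal A_\alpha\subset\mathcal A$ and $\mathcal B_\beta\subset\mathcal B$, the subscript $\alpha\beta$ refers to the configuration $\mathcal I_{\alpha\beta}:=\mathcal A_\alpha\cup\mathcal B_\beta$.

**Definition 2 (Grid).** Subsets $\mathcal A_1,\dots,\mathcal A_M$ and $\mathcal B_1,\dots,\mathcal B_M$ form an *$(M,k)$-grid* if, for all $\alpha,\beta$:

1. $\mathcal I_{\alpha\beta}\in\mathfrak I$ and $|\mathcal A_\alpha\cap\mathcal D|>k$;
2. $y_{\mathcal A_\alpha}=G_\alpha a_{\mathcal A_\alpha}+H_\alpha v$, where $v$ is the physical interaction entering the first area and the rational matrices $G_\alpha,H_\alpha$ do not depend on $\beta$;
3. the transfer matrix from $a_{\mathcal B_\beta}$ to $v$ is right invertible.

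The last condition is of the same kind as the one used for necessity in [1, Theorem 2]. For scalar $v$, it says only that some attack in the second area affects $v$.

### A. Rank Constraint at a Cut

The first lemma concerns the generator alone.

**Lemma 1.** Let a generator of width $k$ be well-posed on an $(M,k)$-grid. There are polynomials $\chi_{\alpha\beta}$, each a nonzero constant multiple of its characteristic polynomial in configuration $\mathcal I_{\alpha\beta}$, such that the following hold.

(i) For any $i_\alpha,j_\alpha\in\mathcal A_\alpha$, the $M\times M$ matrices $[\chi_{\alpha\beta}]$ and $[\chi_{\alpha\beta}(R_{\alpha\beta})_{i_\alpha j_\alpha}]$ have rank at most $r$ over $\mathcal R$.

(ii) For each $\alpha$ there are rational vectors $c\neq0$ and $\rho$, independent of $\beta$, such that in every configuration $\mathcal I_{\alpha\beta}$,
$$\sum_{i\in\mathcal A_\alpha\cap\mathcal D}c_i\epsilon_i=\rho^{\sf T}y_{\mathcal A_\alpha}.\tag{1}$$

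*Proof:* Add zero signals so that exactly $k$ signals cross in each direction, and stack all $2k$ of them in $\tau$. Let $\xi$ collect the states, residuals, and internal signals of the first area, and let $\xi'$ collect those of the second. Each variable has one defining equation, which we assign to the area that produces it. In the frequency domain,
$$
\begin{bmatrix}E_\alpha&F_\alpha&0\\0&F'_\beta&E'_\beta\end{bmatrix}
\begin{bmatrix}\xi\\ \tau\\ \xi'\end{bmatrix}
=\begin{bmatrix}Y_\alpha y_{\mathcal A_\alpha}\\ Y'_\beta y_{\mathcal B_\beta}\end{bmatrix},\tag{2}
$$
where the upper block has $\dim\xi+k$ rows.

Let $\chi_{\alpha\beta}$ be the determinant of the coefficient matrix. Ordering the states first turns that matrix into
$$\begin{bmatrix}sI-A&-B\\-C&I-D\end{bmatrix}.$$
Well-posedness means that $I-D$ is nonsingular. Hence $\chi_{\alpha\beta}$ is $\pm\det(I-D)$ times the characteristic polynomial.

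(i) Apply the Laplace expansion along the upper block of (2). In a nonzero term, the upper minor uses all columns of $\xi$, no column of $\xi'$, and therefore $k$ of the $2k$ columns of $\tau$. Thus $\chi_{\alpha\beta}$ is a sum of $r$ products of a function of $\alpha$ and a function of $\beta$, which gives the first rank bound.

By Cramer's rule, $\chi_{\alpha\beta}(R_{\alpha\beta})_{i_\alpha j_\alpha}$ is the same determinant with one column of $E_\alpha$ replaced by a column of $Y_\alpha$. The replacement does not depend on $\beta$, so the same expansion applies.

(ii) The coefficient matrix is nonsingular over $\mathcal R$. Hence $[E_\alpha\ F_\alpha]$ has full row rank and a kernel of dimension $k$. There are more than $k$ coordinate functionals $\epsilon_i$ with $i\in\mathcal A_\alpha\cap\mathcal D$, so a nontrivial combination of them vanishes on this kernel. That combination equals $\pi^{\sf T}[E_\alpha\ F_\alpha]$ for some $\pi$. Take $\rho^{\sf T}=\pi^{\sf T}Y_\alpha$. □

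Under isolation, (1) forces the gain of some residual to be independent of the second area. This transfers the rank constraint to the inverse of the plant.

**Lemma 2.** Suppose in addition that Assumption 1 and (P2) hold. Then there are $i_\alpha\in\mathcal A_\alpha\cap\mathcal D$ such that, for any $j_\alpha\in\mathcal A_\alpha$,
$$\operatorname{rank}\big[\chi_{\alpha\beta}\,(T_{\alpha\beta}^{-1})_{i_\alpha j_\alpha}\big]\le r.\tag{3}$$

*Proof:* Fix $\alpha$. By (1), (P2), and Definition 2,
$$\sum_i c_if_{i,\alpha\beta}\,a_i=\rho^{\sf T}G_\alpha a_{\mathcal A_\alpha}+\rho^{\sf T}H_\alpha v.$$
Setting $a_{\mathcal A_\alpha}=0$ and using right invertibility gives $\rho^{\sf T}H_\alpha=0$. Consequently $c_if_{i,\alpha\beta}=(\rho^{\sf T}G_\alpha)_i$.

Choose $i_\alpha$ with $c_{i_\alpha}\neq0$. Then $f_\alpha:=f_{i_\alpha,\alpha\beta}$ is nonzero and independent of $\beta$. By (P2), row $i_\alpha$ of $R_{\alpha\beta}$ is $f_\alpha$ times the same row of $T_{\alpha\beta}^{-1}$. Dividing row $\alpha$ of the second matrix in Lemma 1(i) by $f_\alpha$ gives (3). □

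### B. Obstruction from Coinciding Zeros

The poles of $T_{\mathcal I}^{-1}$ are the zeros of the network. Consider a zero that occurs precisely when the configurations of the two areas match.

**Theorem 1.** Let Assumption 1 hold, and consider an $(M,k)$-grid and a point $z\in\mathbb C$. Suppose that, for all $\alpha,\beta$ and all $i\in\mathcal A_\alpha\cap\mathcal D$,
$$(T_{\alpha\beta}^{-1})_{ii}\ \text{has a pole at }z\iff\alpha=\beta.\tag{4}$$
Then every well-posed generator of width $k$ satisfying (P2) has the eigenvalue $z$ in at least $M-r$ of the configurations $\mathcal I_{\alpha\alpha}$. In particular, if $\operatorname{Re}z\ge0$ and $M>r$, then Problem 1 has no solution of width $k$.

*Proof:* Take the principal submatrix of the matrix in (3) on the indices $\alpha$ with $\chi_{\alpha\alpha}(z)\ne0$. Its diagonal entries have poles at $z$, and its other entries do not. Multiply each row by $(s-z)^p$, where $p$ is the order of its diagonal pole. At $s=z$ the result is a nonsingular diagonal matrix. The submatrix thus has full rank, so its size is at most $r$. □

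Since $r\le4^k$, a grid with exponentially many matching configurations forces linear width.

### C. Obstruction from Nearly Coinciding Zeros

A perturbation of the plant can destroy (4). Continuity alone does not preserve the conclusion, because neither the order nor the stability margin of the generator is bounded. The factors $\chi_{\alpha\beta}$ could therefore be small enough to offset large entries of $T_{\alpha\beta}^{-1}$.

However, these factors have no zeros in the right half-plane, and they form a matrix of low rank. The next lemma shows that these two properties give uniform control on a subgrid.

**Lemma 3.** For each $r\ge2$ there are an integer $M$ and a constant $\Gamma$ with the following property. Let $[\chi_{\alpha\beta}]$ be an $M\times M$ matrix of zero-free holomorphic functions on an open disc $\Omega$, with rank at most $r$ at every point. Then there are progressions
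$$\alpha_\mu=\alpha_0+\mu d,\qquad\beta_\nu=\beta_0+\nu d,\qquad0\le\mu,\nu\le r,$$
in $\{1,\dots,M\}$ with a common difference $d\ge1$, and zero-free holomorphic functions $\phi_\mu,\psi_\nu$, such that
$$\Gamma^{-1}\le|\phi_\mu\,\chi_{\alpha_\mu\beta_\nu}\,\psi_\nu|\le\Gamma\quad\text{on }\tfrac12\Omega.\tag{5}$$

*Proof:* For every tuple $(m_0,\dots,m_r,n_0,\dots,n_r)\in\{1,\dots,M\}^{2r+2}$, the determinant of $[\chi_{m_ln_{l'}}]$ vanishes. It is the sum of the $(r+1)!$ zero-free functions
$$t_\pi=\operatorname{sgn}(\pi)\prod_{l=0}^r\chi_{m_ln_{\pi(l)}}.$$
By Lemma 4 in Appendix B, there are permutations $\pi\neq\pi'$ with $\Gamma^{-1}\le|t_\pi/t_{\pi'}|\le\Gamma$ on $\frac12\Omega$, where $\Gamma$ depends only on $r$. Color the tuple by one such pair.

The number of colors depends only on $r$. By Gallai's theorem, for a suitable $M$ there is a monochromatic set $w+d\{0,\dots,r\}^{2r+2}$. Let $(\pi,\pi')$ be its color, and choose $l$ with $\pi(l)\ne\pi'(l)$. Within this set, vary only $m_l$ and $n_{\pi(l)}$. Their values form the progressions $\alpha_\mu$ and $\beta_\nu$.

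In $t_\pi$, the only varying factor is $\chi_{\alpha_\mu\beta_\nu}$. In $t_{\pi'}$, the two varying indices occur in different factors. Hence $t_\pi/t_{\pi'}$ has the form $\phi_\mu\chi_{\alpha_\mu\beta_\nu}\psi_\nu$, which proves (5). □

We can now replace the poles in (4) by sufficiently large finite values.

**Theorem 2.** For each $k\ge1$ there are $M$ and $\gamma$ with the following property. Let Assumption 1 hold, and consider an $(M,k)$-grid and an open disc $\Omega$ in the open right half-plane. Suppose that there are points $s_2,\dots,s_{2M}\in\frac12\Omega$ at which all $T_{\alpha\beta}^{-1}$ are finite and
$$\big|T_{\alpha\beta}^{-1}(s_{\alpha+\beta})_{ij}\big|>\gamma\,\big|T_{\alpha\beta'}^{-1}(s_{\alpha+\beta})_{ij}\big|\tag{6}$$
for all $\alpha$, all $\beta'\ne\beta$, and all distinct $i,j\in\mathcal A_\alpha$. Then Problem 1 has no solution of width $k$.

*Proof:* Take $M$ and $\Gamma$ from Lemma 3, and set $\gamma=r\Gamma^2$. Suppose that a solution exists. By (P1) and Lemma 1(i), Lemma 3 applies to $[\chi_{\alpha\beta}]$.

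Take $i_\alpha$ from Lemma 2 and any $j_\alpha\in\mathcal A_\alpha\setminus\{i_\alpha\}$. Put $t=\alpha_0+\beta_0+rd$, and evaluate the $(r+1)\times(r+1)$ matrix
$$\Big[\phi_\mu\,\chi_{\alpha_\mu\beta_\nu}\,\psi_\nu\,(T^{-1}_{\alpha_\mu\beta_\nu})_{i_{\alpha_\mu}j_{\alpha_\mu}}\Big]$$
at $s_t$. By (3), it is singular.

On the other hand, $\alpha_\mu+\beta_{r-\mu}=t$. By (5) and (6), the entry of row $\mu$ in column $r-\mu$ has modulus more than $r$ times that of each of the other $r$ entries. After reversing the columns, the matrix is strictly diagonally dominant and hence nonsingular. This is a contradiction. □

## IV. Application to Low-Voltage Distribution Networks

### A. Network and Attack Model

We use the radial LinDistFlow network with first-order inverters of [1, Section IV]. The time constants are equal and normalized to one. In deviations from the operating point,
$$\dot q_i=-q_i+K_i\Big(a_i-\sum_{j\in\mathcal I}X_{ij}q_j\Big),\qquad y_i=q_i-\frac{K_i}{b}\,a_i.\tag{7}$$
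Here $q_i$ is the reactive power and $K_i>0$ is the droop gain. The entry $X_{ij}$ is twice the total reactance shared by the paths from the substation to inverters $i$ and $j$. Reactances are nonnegative, so $X$ is positive semidefinite.

The attack alters the voltage reference, as in [1]. In addition, it masks part of its effect by biasing the reported reactive power. The constant $b>0$ is known, and a large $b$ means weak masking.

Any set of inverters may be disconnected, while the buses remain as relay nodes. The units communicate along the lines, and each inverter unit communicates with its bus.

Let $K=\operatorname{diag}(K_i)$ and $\sigma=s+1-b$. Since $K_ia_i=b(q_i-y_i)$, (7) gives
$$(\sigma I+K_{\mathcal I}X_{\mathcal I})\,q_{\mathcal I}=-b\,y_{\mathcal I},\tag{8}$$
and therefore
$$T_{\mathcal I}^{-1}=-bK_{\mathcal I}^{-1}\big(I+b(\sigma I+K_{\mathcal I}X_{\mathcal I})^{-1}\big).\tag{9}$$
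The eigenvalues of $K_{\mathcal I}X_{\mathcal I}$ are nonnegative, so Assumption 1 holds. The rank condition of [1] fails, because each inverter has only one sensor.

Every line defines a cut, with $\mathcal B$ the inverters downstream of it and $\mathcal A$ the others. For $i\in\mathcal A$, the entry $X_{ij}$ is the same for all $j\in\mathcal B$. Thus condition 2 of Definition 2 holds with the scalar $v=\sum_{j\in\mathcal B_\beta}q_j$. For $j\in\mathcal B_\beta$, the transfer function from $a_j$ to $v$ is $K_j/s+O(s^{-2})$ as $s\to\infty$. Thus condition 3 holds whenever $\mathcal B_\beta\neq\emptyset$.

*Remark 1:* Simulating (8) along the lines and outputting $q_i-y_i$ satisfies (P2) with width one. For $b<1$ this generator is internally stable. The lower bounds below are therefore caused by unstable zeros.

*Remark 2:* Some finite width always suffices. The matrix $(s+1)^{-N}\det(\sigma I+K_{\mathcal I}X_{\mathcal I})\,T_{\mathcal I}^{-1}$ is proper, stable, and isolating. By Möbius inversion, its $(i,j)$ entry equals $\sum_{\mathcal J\subset\mathcal I}F_{ij,\mathcal J}$ for fixed proper stable filters. Realize each term by routing a separate copy of $y_j$ through all units of $\mathcal J$ and then to unit $i$. No feedback loop arises.

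### B. A Network with a Sharp Communication Threshold

Let $N=2n$ with $n\ge3$. A line of reactance $1/2$ connects the substation to a bus carrying the inverters $\mathcal A=\{1,\dots,n\}$. A tie line of zero reactance connects that bus to a second bus carrying $\mathcal B=\{n+1,\dots,2n\}$. Thus $X=\mathbf1\mathbf1^{\sf T}$. Write $K(\mathcal S)=\sum_{j\in\mathcal S}K_j$, fix any $\kappa>0$, and choose
$$K_j=K_{n+j}=\kappa(1+2^{-j}),\quad j=1,\dots,n,\qquad b\ge1+K(\mathcal A).\tag{10}$$

**Theorem 3.** For this network, let $k^*$ be the least width on the tie line among all solutions of Problem 1.

(a) If $\mathcal D\subset\mathcal A$ and $1\le|\mathcal D|\le N/6$, then $k^*=|\mathcal D|$.

(b) If $\mathcal D=\{1,\dots,N\}$, then $N/4\le k^*\le N$.

*Proof:* By (9) and the rank-one inversion formula,
$$T_{\mathcal I}^{-1}=-\frac{b(s+1)}{\sigma}K_{\mathcal I}^{-1}+\frac{b^2}{\sigma(\sigma+K(\mathcal I))}\mathbf1\mathbf1^{\sf T}.\tag{11}$$

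We first construct a solution of width $|\mathcal D|$. For each $i\in\mathcal D$, broadcast $y_i$ along the tree. Every remaining inverter $j$ replies with
$$\frac{K_j}{s+1}\,y_i-\frac{bK_i}{(s+1)^2}\,y_j.$$
The replies are summed on their way back, and unit $i$ adds its own reply and $\sigma y_i/(s+1)$. This uses one signal per direction on each link for each $i\in\mathcal D$. All filters are fixed and stable, and there is no feedback loop, so (P1) holds. By (11),
$$\epsilon_i=\frac{\sigma+K(\mathcal I)}{s+1}\,y_i-\frac{bK_i}{(s+1)^2}\sum_{j\in\mathcal I}y_j=-\frac{K_i\,\sigma(\sigma+K(\mathcal I))}{b(s+1)^2}\,a_i,\tag{12}$$
so (P2) holds.

For the lower bounds, let $\mathcal A_1,\dots,\mathcal A_M$ be distinct proper subsets of $\mathcal A$, and put
$$\mathcal B_\beta=\{n+j:\ j\in\mathcal A\setminus\mathcal A_\beta\}\ne\emptyset.$$
Then $K(\mathcal I_{\alpha\beta})=K(\mathcal A)+K(\mathcal A_\alpha)-K(\mathcal A_\beta)$. A subset $\mathcal S\subset\mathcal A$ is determined by the fractional part of $K(\mathcal S)/\kappa$. Hence $K(\mathcal I_{\alpha\beta})=K(\mathcal A)$ exactly when $\alpha=\beta$. By (11), condition (4) holds at
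$$z=b-1-K(\mathcal A)\ge0,$$
where $\sigma=-K(\mathcal A)\ne0$.

For (a), let $m=|\mathcal D|$ and $k=m-1$. Take all proper subsets of $\mathcal A$ that contain $\mathcal D$. Since $n\ge3m$,
$$M=2^{n-m}-1\ge4^m-1>\binom{2k}{k}.$$
For (b), let $k=\lceil n/2\rceil-1\ge1$, and take all subsets of size $k+1$. Then
$$M=\binom n{k+1}\ge\binom{2k+1}{k+1}>\binom{2k}k.$$
In both cases the sets form an $(M,k)$-grid, and Theorem 1 excludes width $k$. □

Theorem 3(a) shows that giving each designated inverter its own round trip is optimal. No linear processing of any order saves even one signal. Appendix A shows that the same lower bounds hold for approximate isolation.

The cost is specific to linear separation-based reconfiguration. If the coefficient $K(\mathcal I)$ in (12) may be retuned after a disconnection, only $\sum_jy_j$ has to be shared, and width one suffices. If the units may send constants and multiply signals, they can compute $K(\mathcal I)$ on a second channel, and width two suffices.

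### C. General Radial Networks

The preceding example uses tuned gains and a tie line without reactance. Neither is needed to rule out bounded width. Let $W=K^{1/2}XK^{1/2}$, and let $\lambda_*$ be its largest eigenvalue.

**Theorem 4.** For every $k\ge1$ and $\theta\in(0,1]$ there is an integer $N_0$ with the following property. Consider any radial network (7) with
$$\min_{i,j}W_{ij}\ge\theta\max_{i,j}W_{ij}>0,\qquad b\ge1+(1+\theta)\lambda_*,\tag{13}$$
and any line with at least $N_0$ inverters on each side. Then Problem 1 with $\mathcal D=\{1,\dots,N\}$ has no solution of width $k$ on that line.

The first condition holds, with $\theta$ independent of $N$, when the droop gains are comparable and a common line at the substation contributes a fixed fraction of the reactance of every path. The second holds for all sufficiently weak masking.

*Proof:* We verify the hypotheses of Theorem 2. Put $V=W/\lambda_*$ and $x=(b-1-s)/\lambda_*$. By (13), the disc $\Omega=\{s:|x-1|<\theta\}$ lies in the open right half-plane. By (9), for $i\ne j$,
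$$(T_{\mathcal I}^{-1})_{ij}=\frac{b^2}{\lambda_*\sqrt{K_iK_j}}\,\big[(xI-V_{\mathcal I})^{-1}\big]_{ij}.\tag{14}$$
The prefactor does not depend on $\mathcal I$. Below, the constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $\theta$.

*Step 1: Spectral gap.* The largest eigenvalue of $V$ is one and lies between its extreme row sums. Hence $\theta/N\le V_{ij}\le1/(\theta N)$.

Let $|\mathcal I|\ge N/2$, and let $\lambda_{\mathcal I}\in[\theta/2,1]$ be the largest eigenvalue of $V_{\mathcal I}$, with positive unit eigenvector $u$. The eigenvalue equation gives $u_i/u_j\ge\theta$, so
$$\theta^2/N\le u_i^2\le2/(\theta^2N).$$
With $g=\theta^3/4$, the matrix $V_{\mathcal I}-guu^{\sf T}$ is entrywise positive and has the positive eigenvector $u$. Its spectral radius is therefore $\lambda_{\mathcal I}-g$. Thus all other eigenvalues of $V_{\mathcal I}$ lie in $[0,\lambda_{\mathcal I}-g]$.

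*Step 2: The inverse near a zero.* Let $(\lambda_l,u^l)$ be orthonormal eigenpairs of $V_{\mathcal I}$. For $i\ne j$ we have $\sum_lu_i^lu_j^l=0$, and so
$$\big[(xI-V_{\mathcal I})^{-1}\big]_{ij}=\sum_l\frac{\lambda_lu_i^lu_j^l}{x(x-\lambda_l)}.$$
Let $x$ be real with $|x-\lambda_{\mathcal I}|\le g/2$. By the Cauchy–Schwarz inequality, the terms other than that of $\lambda_{\mathcal I}$ have total modulus at most $2\sqrt{V_{ii}V_{jj}}/(gx)=O(1/N)$. Hence there is $\delta\in(0,g/2]$, depending only on $\theta$, such that
$$\big|[(xI-V_{\mathcal I})^{-1}]_{ij}\big|=\Theta\Big(\frac1{N|x-\lambda_{\mathcal I}|}\Big)\quad\text{if }0<|x-\lambda_{\mathcal I}|\le\delta.\tag{15}$$

*Step 3: Effect of disconnection.* From now on, $u$ is the positive unit eigenvector of the full matrix $V$. Let $\mathcal J$ be the complement of $\mathcal I$, let $P$ be the coordinate projection onto $\mathcal J$, and put $E=V^{1/2}PV^{1/2}$. The matrices $V_{\mathcal I}$ and $V-E$ have the same nonzero eigenvalues. Moreover,
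$$u^{\sf T}Eu=\sum_{j\in\mathcal J}u_j^2,\qquad\|E\|\le\operatorname{tr}E=O(|\mathcal J|/N).$$
If a unit vector $w$ has a component of norm $p$ orthogonal to $u$, then
$$w^{\sf T}(V-E)w\le1-u^{\sf T}Eu-(g-\|E\|)p^2+2\|E\|p.$$
Maximize over $p$ for an upper bound, and take $w=u$ for a lower bound. When $\|E\|\le g/2$, this gives
$$\lambda_{\mathcal I}=1-\sum_{j\in\mathcal J}u_j^2+O(|\mathcal J|^2/N^2).\tag{16}$$

*Step 4: Choice of the grid.* Take $M$ and $\gamma$ from Theorem 2. Let $\ell>5$ be an integer, to be chosen in terms of $\gamma$ and $\theta$. Put $h=\max_ju_j^2=\Theta(1/N)$, so that $\theta^2h\le u_j^2\le h$ for all $j$.

Obtain $\mathcal A_\alpha$ from $\mathcal A$ by removing inverters until the sum of their weights $u_j^2$ first reaches $\alpha\ell h$. Define $\mathcal B_\beta$ in the same way. Each sum overshoots by less than $h$, and at most $(M\ell+1)/\theta^2$ inverters are removed on each side. This number does not depend on $N$. For sufficiently large $N_0$, the sets therefore form an $(M,k)$-grid, Steps 1–3 apply, and (16) yields
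$$\big|\lambda_{\alpha\beta}-\big(1-(\alpha+\beta)\ell h\big)\big|\le3h.$$

Let $s_t$ correspond to $x_t=1-t\ell h+4h$, and require $\ell>7$. Then
$$h\le|x_{\alpha+\beta}-\lambda_{\alpha\beta}|\le7h,\qquad|x_{\alpha+\beta}-\lambda_{\alpha\beta'}|\ge(\ell-7)h\quad(\beta'\ne\beta).$$
All $x_t$ and $\lambda_{\alpha\beta}$ are within $O(M\ell/N)$ of one. For sufficiently large $N_0$, we thus have $s_t\in\frac12\Omega$, every $T_{\alpha\beta}^{-1}(s_t)$ is finite, and (15) applies.

By (14) and (15), the ratio of the two moduli in (6) is at least $\ell-7$ times a positive constant depending only on $\theta$. Choose $\ell$ so that this exceeds $\gamma$, and then choose $N_0$. Theorem 2 proves the claim. □

In these networks, a communication system that copies the physical line signals, as in [1], cannot support internally stable isolation with any choice of linear time-invariant units.

## V. Conclusion

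For internally stable linear time-invariant generators, the local sensor condition of [1] cannot in general be removed at bounded communication cost. We have exhibited a distribution network that needs $\Theta(N)$ signals on one line under separation-based reconfiguration and one signal under redesign. We have also shown that bounded width fails throughout the class of large radial networks satisfying (7) and (13).

Two questions remain open. Theorem 4 gives no growth rate, and we do not know whether linear width is necessary under (13) alone. We also do not know whether linear width suffices for every radial network.

## Appendix A: Approximate Isolation

Let $Z_{\mathcal I}=R_{\mathcal I}T_{\mathcal I}$. Consider replacing (P2) by the following requirement, for some $\eta<1$ and all $i\in\mathcal D\cap\mathcal I$:
$$(Z_{\mathcal I})_{ii}\not\equiv0,\qquad\sum_{j\ne i}|Z_{\mathcal I}(s)_{ij}|\le\eta\,|Z_{\mathcal I}(s)_{ii}|\quad\text{for all real }s>0.\tag{17}$$
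This asks only that, for attacks of equal amplitude and a common growth rate, each residual respond more strongly to its own attack than to all others together.

**Proposition 1.** Theorem 3 remains true with (17) in place of (P2). If $b=1+K(\mathcal A)$, it also remains true when the inequality in (17) is imposed on the imaginary axis instead.

*Proof:* The upper bounds are unchanged. For the lower bounds, suppose that a solution of width $k$ exists, with $k$, the grid, and $z$ as in the proof of Theorem 3. In both cases the inequality holds on a set accumulating at $z$.

Fix $\alpha$. For $i\in\mathcal A_\alpha\cap\mathcal D$, write row $i$ of $Z_{\alpha\beta}$ as $f_{i\beta}\,p_{i\beta}$, where the row vector $p_{i\beta}$ has $i$th entry one. By (17), $p_{i\beta}$ is finite at $z$, and its other entries there have total modulus at most $\eta$. Hence the rows $p_{i\beta}(z)$ are linearly independent for each $\beta$, and $p_{i\beta}(z)\mathbf1\ne0$.

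Extend $\rho$ in (1) by zeros on $\mathcal B_\beta$. Then
$$\sum_ic_if_{i\beta}\,p_{i\beta}=\rho^{\sf T}T_{\alpha\beta}.\tag{18}$$
The left side is nonzero, so $\rho\ne0$. Scale $(c,\rho)$ by a power of $s-z$ so that $\rho(z)$ is finite and nonzero. Since $T_{\alpha\beta}$ is stable, (18) shows that every $c_if_{i\beta}$ is finite at $z$.

Suppose that all $c_if_{i\alpha}$ vanish at $z$. Multiply (18), with $\beta=\alpha$, by $T_{\alpha\alpha}^{-1}$. By (11), this matrix has a simple pole at $z$ with residue proportional to $\mathbf1\mathbf1^{\sf T}$. Thus $\rho(z)$ is a multiple of $\mathbf1$. This is impossible, because $\rho(z)$ is nonzero and vanishes on $\mathcal B_\alpha\neq\emptyset$.

We can therefore choose $i=i_\alpha$ with $(c_if_{i\alpha})(z)\ne0$. By (11), the function
$$c_i(R_{\alpha\beta})_{ii}=c_if_{i\beta}\,\big(p_{i\beta}T_{\alpha\beta}^{-1}\big)_i$$
has a pole at $z$ exactly when $\beta=\alpha$. By (P1), $\chi_{\alpha\alpha}(z)\neq0$. The row-scaling argument of Theorem 1 now shows that $[\chi_{\alpha\beta}(R_{\alpha\beta})_{i_\alpha i_\alpha}]$ has rank $M>r$, contradicting Lemma 1(i). □

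## Appendix B: Brief Review of the Theorems of Cartan and Gallai

We use the following part of Cartan's theorem [11], which is restated in [12]. We do not use Cartan's stronger conjecture, which is disproved in [12].

**Proposition 2 (Cartan).** Consider an infinite sequence of $p$-tuples $(t_1,\dots,t_p)$ of zero-free holomorphic functions on the unit disc with $t_1+\dots+t_p=0$. There are a subsequence, a set $\mathcal C\subset\{1,\dots,p\}$, and an index $l\in\mathcal C$ such that, on compact subsets, the ratios $t_j/t_l$ for $j\in\mathcal C$ are uniformly bounded and $\sum_{j\in\mathcal C}t_j/t_l\to0$ uniformly.

**Lemma 4.** For each $p$ there is a constant $\Gamma$ with the following property. If $p$ zero-free holomorphic functions on an open disc $\Omega$ sum to zero, then $\Gamma^{-1}\le|t_j/t_l|\le\Gamma$ on $\frac12\Omega$ for some $j\ne l$.

*Proof:* By an affine change of variable, let $\Omega$ be the unit disc. If no constant works, choose a counterexample for each $\Gamma=1,2,\dots$ and apply Proposition 2. By Montel's theorem, along a further subsequence the ratios $t_j/t_l$ for $j\in\mathcal C$ converge uniformly on compact subsets.

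The limits sum to zero, and the limit for $j=l$ is one. Hence some limit with $j\neq l$ is not identically zero. By Hurwitz's theorem it has no zeros. That ratio is therefore eventually bounded above and away from zero on $\frac12\Omega$, uniformly along the subsequence. This contradicts the choice of the counterexamples. □

**Proposition 3 (Gallai; see [13]).** For positive integers $n$, $r$, and $c$, there is $M$ such that every coloring of $\{1,\dots,M\}^n$ with $c$ colors contains a monochromatic set $w+d\{0,\dots,r\}^n$ with an integer $d\ge1$.

## References

[1] H. Sasahara, T. Ishizaki, J. Imura, and H. Sandberg, "Disconnection-aware attack detection and isolation with separation-based detector reconfiguration," arXiv:2009.11205.

[2] H. Sasahara, T. Ishizaki, J. Imura, and H. Sandberg, "Disconnection-aware attack detection in networked control systems," arXiv:1911.05084.

[3] F. Pasqualetti, F. Dörfler, and F. Bullo, "Attack detection and identification in cyber-physical systems—Part II: Centralized and distributed monitor design," arXiv:1202.6049.

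[4] G. C. Goodwin, A. Feuer, and G. I. Gómez, "A state-space technique for the evaluation of diagonalizing compensators," *Syst. Control Lett.*, vol. 32, pp. 173–177, 1997.

[5] S.-H. Wang and E. J. Davison, "On the stabilization of decentralized control systems," *IEEE Trans. Autom. Control*, vol. 18, no. 5, 1973.

[6] S. Y. Park and A. Sahai, "Network coding meets decentralized control: Network linearization and capacity-stabilizability equivalence," arXiv:1308.5045.

[7] W. S. Wong and J. Baillieul, "Control communication complexity of distributed actions," arXiv:1201.6527.

[8] L. Lovász, "Flats in matroids and geometric graphs," in *Combinatorial Surveys*. Academic Press, 1977.

[9] P. Pudlák and V. Rödl, "A combinatorial approach to complexity," *Combinatorica*, vol. 12, 1992.

[10] V. Blondel, *Simultaneous Stabilization of Linear Systems*. Springer, 1994.

[11] H. Cartan, "Sur les systèmes de fonctions holomorphes à variétés linéaires lacunaires et leurs applications," *Ann. Sci. École Norm. Sup.*, vol. 45, pp. 255–346, 1928.

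[12] A. Eremenko, "A counterexample to Cartan's conjecture on holomorphic curves omitting hyperplanes," *Proc. Amer. Math. Soc.*, vol. 124, no. 10, 1996.

[13] R. L. Graham, B. L. Rothschild, and J. H. Spencer, *Ramsey Theory*, 2nd ed. Wiley, 1990.
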